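# Marginal Accuracy Is Enough: How Well Can Posterior Predictive Correlations Be Recovered from a Black-Box Regression Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model can predict well at each input and still report poor posterior predictive correlations between inputs. We prove that the correct correlations can nevertheless be recovered by refitting it. Suppose that its test squared error and test log loss are within $\varepsilon$ of Bayes optimal. We append one imagined observation to the $n$ training points and measure the response of a bagged version of the model. For every Gaussian process prior of bounded variance, this estimates the posterior covariance of two random inputs with mean squared error $O(\varepsilon\log^5(1/\varepsilon)/n)$, without knowing the kernel. The rate is optimal up to the logarithm, whereas the plain response to one observation can have error of order $\varepsilon$. For an arbitrary prior with light-tailed labels, we recover the covariance matrix of order $n$ new points with nuclear norm error $\tilde O(\varepsilon^{1/4})$ per point, on average over sample sizes. No bound depends on the dimension, and the model need not be Bayesian, smooth or self-consistent. As consequences, accurate marginals suffice for computing metacorrelations without an oracle under Gaussian process priors, and for scoring all batches in transductive active learning.

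## 1 Introduction

Regression models are usually trained and compared through their *marginal* predictions, made at one input at a time. Deciding which data to collect requires more. A learner must know how an observation at one input would change its beliefs at another, which is what *posterior predictive correlations* (PPCs) describe.

Wang, Sun and Grosse (2021) asked how accurately regression models can estimate PPCs. Their benchmarks showed that the answer is not visible in the usual scores: dropout, for instance, had good marginal likelihoods and the worst correlations. They also met two obstacles. Correlations between random inputs are very small, and their true values are available only on synthetic data.

This leaves a basic question. Is estimating correlations a harder statistical problem than estimating marginals, or does a model with good marginals already contain the right correlations?

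There is reason to expect that it is harder. An exact Bayesian reveals a covariance through the change in its prediction after one more observation. But for a Gaussian process (GP) with $n$ training points, the mean squared change is $O(1/n)$. A model with excess risk $\varepsilon$ can have errors of squared size $\varepsilon$ that change completely when a point is added. It therefore appears that we need $\varepsilon\ll1/n$, which is better than a parametric rate.

We show that this requirement disappears under bagging. The model's error may react strongly to each training point, but it cannot be *correlated* with the presence of each of them. Averaging over subsamples keeps only the correlated part, so the error budget $\varepsilon$ is divided among all $n$ points. The main work is to show that the true covariance survives the subsampling. For GPs, we remove its effect by extrapolating in the subsample size, which gives the optimal rate $\varepsilon/n$ up to logarithms. For arbitrary priors, we prove that deleting a small fraction of the data barely changes the covariance matrix at most sample sizes.

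We then return to the evaluation criteria of Wang et al. Our estimate is close to the truth in LogDet divergence, and it scores all batches in transductive active learning (TAL) simultaneously. For GP priors it can also replace the oracle in metacorrelations.

## 2 Setup

**Notations.** A function $f$ is drawn from a prior. Inputs are drawn independently of $f$ and of one another from a fixed distribution on an arbitrary space. Each label is $f(x)$ plus independent Gaussian noise, whose variance we normalize to one. The training set $D$ has $n$ labelled points, and $D_k$ denotes a training set of size $k$. The exact posterior predictive mean and density are $\mu(x|D)$ and $p(y|x,D)$.

We also draw $m$ *fresh* inputs $x_1,\dots,x_m$, with unseen labels $\mathbf y=(y_1,\dots,y_m)$. These play the roles of the pool and test sets. Our target is
$$\Sigma=\Sigma(D)=\mathrm{Cov}(\mathbf y\mid D,x_1,\dots,x_m)\succeq I.$$
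The posterior covariance of the function values is $\Sigma-I$. We write $V_k=\mathbb E\,\mathrm{Var}(y|x,D_k)$ for the Bayes learning curve and $\gamma=V_n-1$ for the mean posterior variance of $f$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$.

### 2.1 Models

A *model* is any measurable rule that returns a point prediction $\hat\mu(x|D)$ and a marginal distribution $\hat p(y|x,D)$. Its *marginal error* at sample size $k$ is
$$\varepsilon_k=\mathbb E\big(\hat\mu(x|D_k)-\mu(x|D_k)\big)^2+\mathbb E\,\mathrm{KL}\big(p(\cdot|x,D_k)\,\|\,\hat p(\cdot|x,D_k)\big).$$
The two terms are its excess test squared error and excess test log loss over the Bayes predictor. We take the model to be deterministic and invariant to the order of the data. By convexity, averaging over seeds and orders achieves this without increasing $\varepsilon_k$.

Our only assumption on the model is an upper bound $\varepsilon\le1/4$ on $\varepsilon_k$ for $k$ comparable to $n$. We write $L=\log(1/\varepsilon)$.

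### 2.2 Covariance Computation

For $S\subseteq D$, let $F_j^S(y)\in\mathbb R^m$ have $j$th entry $y$ and $i$th entry $\mu(x_i\mid S\cup\{(x_j,y)\})$ for $i\ne j$. This is the conditional mean of $\mathbf y$ given $S$ and $y_j=y$. By the tower property, the $j$th column of the covariance is
$$\Sigma(S)e_j=\mathbb E_{y,y'}\Big[\tfrac12(y-y')\big(F_j^S(y)-F_j^S(y')\big)\Big],\tag{1}$$
where $y,y'$ are independent draws from $p(\cdot|x_j,S)$. We define $\hat F_j^S$ in the same way, with $\hat\mu$ in place of $\mu$.

## 3 Recovering PPCs from Marginals

We first explain why (1) cannot be used directly. We then define our estimator and describe its guarantees.

### 3.1 A Single Appended Observation?

The obvious estimator substitutes $\hat F_j^D$ and $\hat p$ into (1). Two facts work against it.

**The signal is small.** For a GP of bounded variance, $V_n-V_{n+1}\le\mathbb E\Sigma_{12}^2\le O(\gamma/n)$; see Appendix D. An estimator must have smaller error than $\mathbb E\Sigma_{12}^2$ to improve on reporting no correlations at all.

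**The error need not be small.** There are models with marginal error $\varepsilon$ for which the substitution has mean squared error of order $\varepsilon$ in each off-diagonal entry, for every $n$ (Theorem 3).

### 3.2 The Bagged Response

Choose weights $w_t$, $0\le t\le n/2$, that sum to one. For a quantity depending on $S$, define its bagged average by
$$\mathcal B[\,\cdot\,]=\sum_tw_t\,\mathbb E_{S\subseteq D,\ |S|=n-t}[\,\cdot\,],$$
where $S$ is uniform. Put $\hat F_j=\mathcal B\hat F_j^S$, so that the imagined observation is present in every fit. Let $\mathrm{clip}_\tau$ be the projection onto the Euclidean ball of radius $\tau$. Form the matrix $M$ with columns
$$Me_j=\mathbb E_{y,y'\sim\hat p(\cdot|x_j,D)}\ \mathrm{clip}_\tau\Big(\tfrac12(y-y')\big(\hat F_j(y)-\hat F_j(y')\big)\Big).\tag{2}$$
The *bagged response* $\hat\Sigma$ is obtained from $(M+M^\top)/2$ by raising every eigenvalue below one to one.

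The choices of $w$ and $\tau$ use only the sample sizes, $\varepsilon$, and a bound on the scale of the labels. Polynomially many refits suffice to approximate the expectations (Appendix C).

### 3.3 If the Prior Is Gaussian: The Optimal Rate

Deleting more points suppresses more of the model's error, but also changes the posterior. For GP priors we choose signed weights that extrapolate to $t=0$. With $m=n$, we obtain
$$\mathbb E\big(\hat\Sigma_{12}-\Sigma_{12}\big)^2=O\!\left(\frac{\varepsilon\log^5(1/\varepsilon)}{n}\right).\tag{3}$$
This holds for every $n\ge2$, every input distribution and every bounded kernel. The constant depends only on a bound for the prior variance. Theorem 1 in Appendix B gives the formal statement.

For example, suppose that the learning curve follows a power law, with $V_n-V_{n+1}\asymp\gamma/n$. Then the *relative* squared error of the covariances is $O(L^5\varepsilon/\gamma)$. Up to logarithms, this is the relative error of the marginals.

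### 3.4 Arbitrary Priors

A general posterior can change abruptly with the sample size, so we average over $n$. We use ordinary subsampling, deleting about a fraction $\sqrt\varepsilon$ of the data. For labels with stretched-exponential tails,
$$\frac1m\sum_{n=m+1}^{2m}\frac{\mathbb E\|\hat\Sigma-\Sigma\|_*}{m}=\tilde O(\varepsilon^{1/4}),\tag{4}$$
where $\tilde O$ hides powers of $L$. The posterior may be multimodal and infinite-dimensional. For comparison, entrywise errors of size $\sqrt\varepsilon$ can produce a nuclear norm error of order $\sqrt{m\varepsilon}$ per point. Theorem 2 in Appendix C gives the formal statement.

## 4 Related Works

**Marginal and joint predictions.** Wang et al. (2021) introduced metacorrelations and cross-normalized log-likelihood (XLL), and proposed TAL as a benchmark for PPCs. Their theorem uses accurate reference marginals to *score* given correlations. We use accurate marginals to *construct* the correlations. Wen et al. (2021) and Osband et al. (2022) show that marginal predictions from a fixed dataset are insufficient for decisions. This is consistent with our results, which use the model's predictions on many datasets.

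**Covariances from responses.** Linear response methods estimate covariances from derivatives of approximate means. Giordano et al. (2018, Condition 1) assume that both the means and their derivatives are accurate. The work closest to ours is *Looking One Row Ahead* (2026), which reads covariances from one appended observation, through an identity of the type (1). It assumes that the predictive rule is coherent, and reports that this fails significantly for TabPFN. Braun et al. (2026) use a finite-difference version as a baseline for active learning. Johnson et al. (2024) instead train models to predict pairs of labels.

Other methods obtain uncertainty from sequences of predictions (Fong et al., 2023; Fortini et al., 2026), and H. Wang et al. (2026) combine predictive resampling with bagging to improve calibration. For a sequentially generated pair, the chain rule gives a joint KL error of at most $2\varepsilon$, with no decay in $n$. We know of no earlier bound, based on predictive risk alone, that resolves covariances at their natural scale when $\varepsilon\gg1/n$.

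**Bagging and other tools.** Soloff et al. (2024) proved that bagging stabilizes any algorithm. Lemma 1 is a second-moment form of their inequality, applied to the model's error. Covariances with inclusion indicators also appear in Efron (2014). Extrapolation in sample size goes back to the generalized jackknife (Schucany et al., 1971), and Lemma 3 follows the idea of Ehlich and Zeller (1964). Lemma 4 uses the matrix exponential method of Ahlswede and Winter (2002). Telescoping over sample sizes is familiar from pinning arguments (Montanari, 2008; Raghavendra and Tan, 2012).

## 5 Consequences and Limitations

### 5.1 Do Metacorrelations Need an Oracle?

The metacorrelation of two correlation matrices is the Pearson correlation of their off-diagonal entries. Here we normalize covariances by the variances of the noisy labels, as XLL does. For GP priors, Corollary 1 shows that $\hat\Sigma$ can stand in for the true covariance. Let $s^2$ be $n-1$ times the empirical variance of the true correlations. Informally, the metacorrelation of every candidate changes by at most $\tilde O(\sqrt\varepsilon/s)$. The bagged response itself has metacorrelation $1-\tilde O(\varepsilon/s^2)$.

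The divergence underlying XLL is $\mathrm{LogDet}(A,B)=\mathrm{tr}(B^{-1}A-I)-\log\det(B^{-1}A)$. For $A,B\succeq I$, the matrix $B^{-1}-A^{-1}$ has operator norm at most one and Frobenius norm at most $\|A-B\|_F$. Hence
$$\mathrm{LogDet}(A,B)+\mathrm{LogDet}(B,A)=\mathrm{tr}\big((A-B)(B^{-1}-A^{-1})\big)\le\min\{\|A-B\|_F^2,\|A-B\|_*\}.$$
Both of our upper bounds therefore control this divergence between $\Sigma$ and $\hat\Sigma$.

### 5.2 Are Marginals Enough for TAL?

For disjoint sets $U,Q$ of fresh points, define
$$\mathrm{Gain}_\Sigma(U,Q)=\frac1m\mathrm{tr}\big(\Sigma_{UQ}\Sigma_{QQ}^{-1}\Sigma_{QU}\big).$$
This is the squared-error counterpart of the BatchMIG criterion of Wang et al. For a GP, it is the reduction in total test error on $U$ from labelling $Q$, divided by $m$. For other priors, it is the reduction achieved by the best affine update.

Corollary 2 bounds the error in this gain uniformly over all $U$ and $Q$. The bound is $\tilde O(\sqrt{\gamma\varepsilon}+\varepsilon)$ for GPs, and $\tilde O(\varepsilon^{1/8})$ in the setting of (4). A batch that is optimal for $\hat\Sigma$, under any budget or cost constraint, is thus optimal for $\Sigma$ up to twice this error.

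### 5.3 Can the Rates Be Improved?

Theorem 3 shows that every procedure can be forced to make squared error $\Omega(\varepsilon/n)$, even with unlimited access to the model. So (3) is optimal up to its logarithm. In nuclear norm the lower bound is $\Omega(\sqrt\varepsilon)$ per point. Theorem 1 attains this for GPs up to logarithms, since $\|A\|_*\le\sqrt m\|A\|_F$. For arbitrary priors we have not closed the gap between the exponents $1/4$ and $1/2$.

**Discussion.** Our guarantees are averages under the prior, and they require fresh and training inputs to share a distribution. They are conditional on marginal accuracy, which they do not certify. The number of refits is large, and we have not tested the estimator empirically.

## 6 Conclusion

A model with nearly optimal marginal predictions already determines the posterior predictive correlations, whatever correlations it reports itself. Bagging its response to an imagined observation recovers them. For Gaussian process priors, marginal error $\varepsilon$ yields squared covariance error $\tilde O(\varepsilon/n)$, and no procedure can improve this by more than logarithmic factors.

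## References

Ahlswede, R. and Winter, A. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 2002.

Braun, S., Jordan, M. I., Bach, F., and Holzmüller, D. EpICL: Epistemic tabular foundation models for full Bayesian inference. arXiv:2612.04473, 2026.

Efron, B. Estimation and accuracy after model selection. *JASA*, 2014.

Ehlich, H. and Zeller, K. Schwankung von Polynomen zwischen Gitterpunkten. *Mathematische Zeitschrift*, 1964.

Fong, E., Holmes, C., and Walker, S. G. Martingale posterior distributions. *JRSS B*, 2023.

Fortini, S., Ng, K., Petrone, S., Rousseau, J., and Wei, S. Uncertainty decomposition for Bayes-filtered transformers via Bayesian predictive inference. arXiv:2602.04596, 2026.

Giordano, R., Broderick, T., and Jordan, M. I. Covariances, robustness, and variational Bayes. *JMLR*, 2018.

Johnson, D. D., Tarlow, D., Duvenaud, D., and Maddison, C. J. Experts don't cheat: Learning what you don't know by predicting pairs. *ICML*, 2024.

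*Looking One Row Ahead: Posterior Uncertainty within Tabular Foundation Models.* arXiv:2612.26375, 2026.

Montanari, A. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

Osband, I. et al. The neural testbed: Evaluating joint predictions. *NeurIPS*, 2022.

Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

Schucany, W. R., Gray, H. L., and Owen, D. B. On bias reduction in estimation. *JASA*, 1971.

Soloff, J. A., Barber, R. F., and Willett, R. Bagging provides assumption-free stability. *JMLR*, 2024.

Wang, C., Sun, S., and Grosse, R. Beyond marginal uncertainty: How accurately can Bayesian regression models estimate posterior predictive correlations? *AISTATS*, 2021.

Wang, H., Fong, E., and Frazier, D. T. Bagged martingale posteriors: Calibrated uncertainty quantification for predictive resampling. arXiv:2609.30622, 2026.

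Wen, Z. et al. From predictions to decisions: The importance of joint predictive distributions. arXiv:2107.09224, 2021.

## Appendix A. Controlling the Model's Error

The two lemmas in this section hold for every prior. Fix a column $j$ and drop its subscript from $F$ and $\hat F$. Write $p_S=p(\cdot|x_j,S)$. Unless stated otherwise, $y,y'$ are independent draws from the *true* predictive $p_D$, given $D$ and the fresh inputs. Set
$$\zeta=y-y',\qquad \delta F=F(y)-F(y'),\qquad \hat W=\tfrac12\zeta\,\delta\hat F,\qquad W^S=\tfrac12\zeta\,\delta F^S.$$
The symbol $\mathbb E_q$ integrates only over $y,y'$, drawn independently from $q$.

**Lemma 1.** *If $\varepsilon_{n-t+1}\le\varepsilon$ whenever $w_t\neq0$, then*
$$\big(\mathbb E\|\delta\hat F-\mathcal B\,\delta F^S\|^2\big)^{1/2}\le4\sum_t|w_t|\sqrt{\frac{m\varepsilon}{t+1}}.$$

*Proof.* The $j$th entry vanishes. Fix $i\ne j$ and $t$, and put
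$$g(A)=\hat\mu(x_i|A)-\mu(x_i|A),\qquad d(y)=\mathbb E_{|S|=n-t}\,g(S\cup\{(x_j,y)\}).$$
By Minkowski's inequality, it suffices to prove $\mathbb E(d(y)-d(y'))^2\le16\varepsilon/(t+1)$. The left side is at most $2\mathbb E(d(y)-c)^2$ for any function $c$ of $D$ and $x_i$.

Since $y\sim p_D$, the set $D\cup\{(x_j,y)\}$ has the law of $D_{n+1}$ and is independent of $x_i$. For $t=0$, take $c=0$.

For $t\ge1$, condition on these $n+1$ points and on $x_i$. Let $A$ be a uniform subset of size $n+1-t$, with inclusion indicators $s_l$ of mean $\pi=1-t/(n+1)\ge1/2$. Define
$$d_l=\mathbb E_A[g(A)\mid s_l=1]-\mathbb E_A[g(A)\mid s_l=0]=\frac{\mathrm{Cov}_A(g,s_l)}{\pi(1-\pi)}.$$
The covariance matrix of $(s_l)$ has operator norm $\pi(1-\pi)(n+1)/n$. Cauchy–Schwarz therefore gives
$$\sum_ld_l^2\le\frac{n+1}{n\pi(1-\pi)}\,\mathbb E_A\,g(A)^2.$$
Now take expectations. By exchangeability,
$$\mathbb Ed_{n+1}^2\le\frac{\varepsilon}{n\pi(1-\pi)}\le\frac{4\varepsilon}t\le\frac{8\varepsilon}{t+1}.$$
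Finally, $d_{n+1}=d(y)-c$ with $c=\mathbb E_A[g(A)\mid s_{n+1}=0]$, which depends only on $D$ and $x_i$. ∎

**Lemma 2.** *We have $\mathbb E\|Me_j-\mathbb E_{p_D}\mathrm{clip}_\tau\hat W\|^2\le4\tau^2\varepsilon_n$. Moreover,*
$$\|\hat\Sigma-\Sigma\|_F\le\|M-\Sigma\|_F,\qquad\|\hat\Sigma-\Sigma\|_*\le2\|M-\Sigma\|_*.$$

*Proof.* The integrand in (2) has norm at most $\tau$. Changing the law of $(y,y')$ moves its mean by at most $2\tau$ times the total variation distance. By Pinsker's inequality for the product laws, the square of that distance is at most $\mathrm{KL}(p_D\|\hat p(\cdot|x_j,D))$.

Symmetrizing and raising eigenvalues are Frobenius projections onto convex sets containing $\Sigma$. For the nuclear norm, let $M'=(M+M^\top)/2$, and let $\Pi$ project onto its eigenspaces with eigenvalue below one. Then
$$\|\hat\Sigma-M'\|_*=\mathrm{tr}\,\Pi(I-M')\le\mathrm{tr}\,\Pi(\Sigma-M')\le\|\Sigma-M'\|_*\le\|\Sigma-M\|_*.$$
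The triangle inequality finishes the proof. ∎

## Appendix B. Gaussian Process Priors

In this section, $\lesssim$ hides constants depending only on $\kappa$.

**Theorem 1.** *Let $f$ be a GP with any mean and with kernel satisfying $K(x,x)+1\le\kappa$. Let $m=n\ge2$ and $0<\varepsilon\le1/4$, and suppose that $\varepsilon_k\le\varepsilon$ for $n/2\le k\le n+1$. Take $r=\tau=\lceil12\kappa^2L^2\rceil$ and the weights of Lemma 3 below. Then*
$$\mathbb E\|\hat\Sigma-\Sigma\|_F^2\lesssim n\,\varepsilon\log^5(1/\varepsilon).$$

**Remark 1.** The $n(n-1)$ off-diagonal entries of $\hat\Sigma-\Sigma$ are identically distributed, so (3) follows.

**Remark 2.** Only the prior is Gaussian. The model's predictions can be nonlinear and discontinuous in the labels.

We first construct the weights, then bound the spectrum of a posterior covariance, and then use that bound to control the extrapolation error.

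**Lemma 3.** *For $n\ge2$ and $r\ge1$, there are weights supported on at most $r+1$ integers $t\in[0,n/2]$, each with $t+1\ge n/(8r^2)$, such that $\sum_t|w_t|\le2$ and $\sum_tw_tP(t)=P(0)$ for all polynomials $P$ of degree at most $r$.*

*Proof.* Let $t_0=\lfloor n/(8r^2)\rfloor$. If $t_0=0$, take $w_0=1$. Otherwise, every point of $[0,n/2]$ is within $t_0$ of an integer in $[t_0,n/2]$. Markov's polynomial inequality states that $\max|P'|\le(4r^2/n)\max|P|$ on $[0,n/2]$. Since $4r^2t_0/n\le1/2$, the maximum of $|P|$ on this interval is at most twice its maximum on those integers. Hahn–Banach gives weights of $\ell_1$ norm at most two. A solution of $r+1$ linear equations with least $\ell_1$ norm can be chosen with at most $r+1$ nonzero entries. ∎

Given finitely many inputs, choose vectors $\phi_l$ whose Gram matrix is their kernel matrix. Write $\Phi_A=\sum_{l\in A}\phi_l\phi_l^\top$ and $N_A=I+\Phi_A$. Given labels on $A$, the posterior covariance of $f$ at inputs $i,l$ is $\phi_i^\top N_A^{-1}\phi_l$. All scalar quantities to which we apply exchangeability depend only on the Gram matrix.

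**Lemma 4.** *Let $A,A'$ index disjoint sets of i.i.d. inputs, with $q=|A'|\le|A|$. Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of the posterior covariance of $f$ on $A'$ given labels on $A$. Then*
$$\mathbb E\sum_i\big(e^{\lambda_i/(4\kappa)}-1\big)\le6q.$$

*Proof.* The nonzero $\lambda_i$ are the nonzero eigenvalues of $N_A^{-1/2}\Phi_{A'}N_A^{-1/2}$. Let $\nu(\lambda)$ count those exceeding $\lambda>0$. By Sylvester's law of inertia, $\nu(\lambda)$ also counts the eigenvalues of $Y=\Phi_{A'}-\lambda\Phi_A$ exceeding $\lambda$. It can only increase when $A'$ grows or $A$ shrinks.

Take $2q$ i.i.d. inputs, with $\phi_l\in\mathbb R^{2q}$, and assign each to $A$ or $A'$ by a fair coin. With probability at least $1/2$, we get $|A'|\ge q\ge|A|$. So the original $\mathbb E\nu(\lambda)$ is at most twice its value in this experiment.

Now $Y=\sum_l\xi_l\phi_l\phi_l^\top$, with independent $\xi_l$ uniform on $\{1,-\lambda\}$. For $\lambda\ge3$ and $0\le u\le1/2$, we have $(e^u+e^{-\lambda u})/2\le1$, by convexity and the values at the endpoints. Hence $\mathbb E_\xi\exp(\xi_l\phi_l\phi_l^\top/(2\kappa))\preceq I$. Apply the Golden–Thompson inequality $\mathrm{tr}\,e^{X+X'}\le\mathrm{tr}(e^Xe^{X'})$ to one summand at a time. This gives $\mathbb E\,\mathrm{tr}\,e^{Y/(2\kappa)}\le2q$.

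For the original sets, it follows that $\mathbb E\nu(\lambda)\le4qe^{-\lambda/(2\kappa)}$ when $\lambda\ge3$. Since also $\nu\le q$, the expectation in the lemma equals
$$\int_0^\infty\frac{e^{\lambda/(4\kappa)}}{4\kappa}\,\mathbb E\nu(\lambda)\,d\lambda\le q(e^{3/4}-1)+4q\le6q.\qquad∎$$

Write $S+j$ for $S$ together with the fresh point $j$. GP posterior means are affine in the labels, so
$$\delta F^S=\zeta\,b^S,\qquad b^S_j=1,\qquad b^S_i=\phi_i^\top N_{S+j}^{-1}\phi_j\quad(i\ne j).$$
Let $b=b^D$. These vectors depend only on the inputs.

**Lemma 5.** *We have $\mathbb Ee^{\|b\|^2/(4\kappa)}\le9$ and $\mathbb E\|\mathcal Bb^S-b\|^2\lesssim e^{-\sqrt{r/(2\kappa)}}$.*

*Proof.* Put $u_l=N_{D+j}^{-1/2}\phi_l$. Let $\Gamma=\sum_{i\ne j}u_iu_i^\top$, where the sum is over fresh points. Then
$$\sum_{l\in D+j}u_lu_l^\top\preceq I,\qquad\|b\|^2=1+u_j^\top\Gamma u_j.$$
The function $\psi(\lambda)=e^{\lambda/(4\kappa)}-1$ is convex and vanishes at zero. Thus $\psi(u^\top\Gamma u)\le u^\top\psi(\Gamma)u$ whenever $\|u\|\le1$. By exchangeability of the points in $D+j$ and Lemma 4,
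$$\mathbb E\,\psi(u_j^\top\Gamma u_j)\le\frac{\mathbb E\,\mathrm{tr}\,\psi(\Gamma)}{n+1}\le6.$$
The first claim follows because $7e^{1/4}<9$.

For the second, let $T=D\setminus S$ and $B=\sum_{l\in T}u_lu_l^\top$. Then $I-B=N_{D+j}^{-1/2}N_{S+j}N_{D+j}^{-1/2}\succ0$. For $i\ne j$,
$$b_i^S=u_i^\top(I-B)^{-1}u_j=\sum_{k=0}^{r-1}u_i^\top B^ku_j+u_i^\top B^r(I-B)^{-1}u_j.\tag{5}$$
A uniform set $T$ of size $t$ contains $k$ given points with probability
$$\frac{t(t-1)\cdots(t-k+1)}{n(n-1)\cdots(n-k+1)}.$$
So the average of the sum in (5) is a polynomial in $t$ of degree less than $r$, whose value at zero is $b_i$. By Lemma 3, $\mathcal B$ maps this sum to $b_i$ exactly.

It remains to bound the last term of (5) for a fixed index set $S$. The point $j$ is exchangeable with the points of $S$. Also $|S+j|\ge n/2$ and $\sum_{l\in S+j}u_lu_l^\top\preceq I-B$. Therefore
$$\begin{aligned}
\mathbb E\sum_{i\ne j}\big(u_i^\top B^r(I-B)^{-1}u_j\big)^2
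&\le\frac2n\,\mathbb E\,\mathrm{tr}\big(\Gamma B^{2r}(I-B)^{-1}\big)\\
&\le\frac2n\big(\mathbb E\,\mathrm{tr}\,\Gamma^2\big)^{1/2}\big(\mathbb E\,\mathrm{tr}\,B^{4r}(I-B)^{-2}\big)^{1/2}.
\end{aligned}$$
Lemma 4 gives $\mathbb E\,\mathrm{tr}\,\Gamma^2\lesssim n$. The nonzero eigenvalues of $B$ are $\lambda/(1+\lambda)$, where $\lambda$ runs over the nonzero eigenvalues in Lemma 4 for $A=S+j$ and $A'=T$. By the inequality of arithmetic and geometric means,
$$\Big(\frac{\lambda}{1+\lambda}\Big)^{4r}(1+\lambda)^2\lesssim\exp\Big(-\frac{4r}{1+\lambda}-\frac{1+\lambda}{8\kappa}\Big)e^{\lambda/(4\kappa)}\le e^{-\sqrt{2r/\kappa}}\,e^{\lambda/(4\kappa)}.$$
Lemma 4 now gives $\mathbb E\,\mathrm{tr}\,B^{4r}(I-B)^{-2}\lesssim ne^{-\sqrt{2r/\kappa}}$. The claim follows from $\sum_t|w_t|\le2$. ∎

*Proof of Theorem 1.* Given $D$ and the inputs, $\zeta$ is a centered Gaussian of variance $2\Sigma_{jj}\le2\kappa$. Let $W=\frac12\zeta^2b$, so that $\mathbb E_{p_D}W=\Sigma e_j$ by (1). Write $\hat W-W=\frac12\zeta h$, where
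$$h=(\delta\hat F-\mathcal B\,\delta F^S)+\zeta(\mathcal Bb^S-b).$$
By Lemmas 1, 3 and 5, and since $r\ge2\kappa L^2$,
$$\mathbb E\|h\|^2\lesssim r^2\varepsilon+e^{-\sqrt{r/(2\kappa)}}\lesssim L^4\varepsilon.$$
Clipping is $1$-Lipschitz, and $\Pr(\zeta^2>4\kappa L)\le2\varepsilon$. Hence
$$\mathbb E\|\mathrm{clip}_\tau\hat W-\mathrm{clip}_\tau W\|^2\le\kappa L\,\mathbb E\|h\|^2+8\tau^2\varepsilon\lesssim L^5\varepsilon.$$
Since $\tau\ge\frac12(8\kappa L)^{3/2}$, Lemma 5 gives
$$\Pr(\|W\|>\tau)\le\Pr(\zeta^2>8\kappa L)+\Pr(\|b\|^2>8\kappa L)\le11\varepsilon^2.$$
It also gives $\mathbb E\|W\|^4\lesssim1$. By Cauchy–Schwarz, $\mathbb E\|\mathrm{clip}_\tau W-W\|^2\lesssim\varepsilon$.

Combining these bounds with Jensen's inequality and Lemma 2, we get $\mathbb E\|(M-\Sigma)e_j\|^2\lesssim L^5\varepsilon$. Sum over $j$ and apply the Frobenius bound in Lemma 2. ∎

## Appendix C. Arbitrary Priors

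In this section, $\lesssim$ hides universal constants.

**Theorem 2.** *Let $0<\varepsilon\le1/4$. Let the prior be arbitrary, and choose $\kappa$ and $R\ge1$ such that a single label satisfies*
$$\mathbb Ey^2\le\kappa,\qquad\mathbb E\big[y^2\mathbf 1\{|y|>R\}\big]\le\sqrt\varepsilon.$$
*Suppose that $\varepsilon_k\le\varepsilon$ for $m/2\le k\le2m+1$. Put all weight on $t=\lfloor m\sqrt\varepsilon\rfloor$, and take $\tau=R\varepsilon^{-1/4}$. Then*
$$\frac1m\sum_{n=m+1}^{2m}\frac{\mathbb E\|\hat\Sigma(D_n)-\Sigma(D_n)\|_*}{m}\lesssim\kappa R\,\varepsilon^{1/4}.$$

**Remark 3.** Stretched-exponential tails allow $R$ to be polylogarithmic in $1/\varepsilon$, which gives (4). Nothing is assumed about the dependence between function values.

**Remark 4.** The proof gives a bound, (10), for each individual $n$. Averaging is used only to control the increments of the learning curves that appear there.

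*Proof.* Alongside $V_k$, define
$$H_k=-\mathbb E\log p(y|x,D_k),\qquad G_k=\frac1m\mathbb E\log\det\Sigma(D_k).$$
All three sequences are nonincreasing. For $G_k$, this follows from the law of total covariance and the concavity and monotonicity of $\log\det$. The unit noise gives lower bounds on the three sequences. The Gaussian entropy bound and Hadamard's inequality give upper bounds. Together,
$$1\le V_k\le\kappa,\qquad0\le H_k-\tfrac12\log(2\pi e)\le\tfrac12\log\kappa,\qquad0\le G_k\le\log\kappa.$$
Fix $n$, and set
$$\eta=\varepsilon^{1/4},\qquad a_k=\kappa+m(V_k-V_{k+1}),\qquad a=a_n+a_{n-t},\qquad\beta=H_{n-t}-H_n+G_{n-t}-G_n.$$

**Step 1: moments of the true response.** Fix an index set $S\subseteq D$ of size $k\in\{n-t,n\}$. Draw $y,y'$ independently from $p_D$, or independently from $p_S$. In both cases, each draw has the same joint law with $S$ and the fresh inputs as $y_j$ does. The mean squared update of a posterior mean after one observation is $V_k-V_{k+1}$. Thus
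$$\mathbb E\|\delta F^S\|^2\le4\,\mathbb E\big\|F^S(y_j)-\mathbb E[\mathbf y|S,x_{1:m}]\big\|^2\le4a_k.\tag{6}$$
Let $\chi=\mathbf 1\{|y|,|y'|\le R\}$. Since $\zeta^2\le4\max(y^2,y'^2)$, we have $\mathbb E\zeta^2(1-\chi)\le8\eta^2$. Under either sampling law,
$$\mathbb E\|\chi W^S\|^2\le4R^2a_k,\qquad\mathbb E\|(1-\chi)W^S\|\le3\eta\sqrt{a_k}.\tag{7}$$
Under $p_D$, Jensen's inequality gives the same bounds for $\bar W=\mathcal BW^S$, with $k=n-t$.

**Step 2: $M$ is close to the bagged true covariance.** Since $t+1\ge m\sqrt\varepsilon$, Lemma 1 and Cauchy–Schwarz give $\mathbb E\|\hat W-\bar W\|\lesssim\sqrt\kappa\,\eta$. Also,
$$\|\mathrm{clip}_\tau\bar W-\chi\bar W\|\le(1-\chi)\|\bar W\|+\|\chi\bar W\|^2/\tau.$$
Together with Lemma 2 and (7), these imply
$$\mathbb E\big\|Me_j-\mathcal B\,\mathbb E_{p_D}[\chi W^S]\big\|\lesssim Ra\eta.$$

Next we replace $p_D$ by $p_S$. For densities $q,q'$ and a vector-valued function $X$, Cauchy–Schwarz gives
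$$\Big\|\int X(q-q')\Big\|\le\|\sqrt q-\sqrt{q'}\|_2\big(\|X\|_{L^2(q)}+\|X\|_{L^2(q')}\big),$$
and $\|\sqrt q-\sqrt{q'}\|_2^2\le\mathrm{KL}(q\|q')$. Apply this to $X=\chi W^S$ and the two product laws of $(y,y')$. Their expected KL divergence is $2(H_{n-t}-H_n)$. By (7), the replacement costs $O(R\sqrt{a\beta})$ in expected norm.

Removing $\chi$ then costs at most $3\eta\sqrt a$, and $\mathbb E_{p_S}W^S=\Sigma(S)e_j$ by (1). The nuclear norm is at most the sum of the column norms, so
$$\frac1m\mathbb E\|M-\mathcal B\Sigma(S)\|_*\lesssim R\big(a\eta+\sqrt{a\beta}\big).\tag{8}$$

**Step 3: the true covariance is stable under deletion.** Fix $S$ of size $n-t$, and let $Z=\Sigma(S)+\Sigma(D)$. Express both covariances by (1), and split each integrand using $1=\chi+(1-\chi)$. By (7), this gives $Z=Z'+Z''$ with
$$\mathbb E\|Z'\|_F^2\le8mR^2a,\qquad\mathbb E\|Z''\|_*\le6m\eta\sqrt a.\tag{9}$$

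Let $\Omega=Z^{-1/2}(\Sigma(D)-\Sigma(S))Z^{-1/2}$. Its eigenvalues are $(\lambda-1)/(\lambda+1)$, where $\lambda$ runs over the eigenvalues of $\Sigma(S)^{-1}\Sigma(D)$. In particular, $\|\Omega\|_{\mathrm{op}}\le1$. For $\lambda>0$,
$$\Big(\frac{\lambda-1}{\lambda+1}\Big)^2\le2(\sqrt\lambda-1)^2\le2(\lambda-1-\log\lambda).$$
The law of total covariance gives $\mathbb E[\Sigma(D)\mid S,x_{1:m}]\preceq\Sigma(S)$. Hence $\mathbb E\,\mathrm{tr}(\Sigma(S)^{-1}\Sigma(D))\le m$, and
$$\mathbb E\|\Omega\|_F^2\le2\,\mathbb E\,\mathrm{LogDet}(\Sigma(D),\Sigma(S))\le2m(G_{n-t}-G_n).$$
Splitting $\Omega$ into its positive and negative parts, we obtain
$$\|\Sigma(D)-\Sigma(S)\|_*\le\mathrm{tr}(Z|\Omega|)\le\|Z'\|_F\|\Omega\|_F+\|Z''\|_*.$$
Take expectations, average over $S$, and combine with (8) and Lemma 2:
$$\frac1m\mathbb E\|\hat\Sigma-\Sigma\|_*\lesssim R\big(a\eta+\sqrt{a\beta}\big).\tag{10}$$

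**Step 4: averaging.** Over $m<n\le2m$, telescoping shows that the average of $a$ is at most $4\kappa$. Each increment of $H$ or $G$ occurs in at most $t$ of the values of $\beta$. So the average of $\beta$ is at most $\frac{3t}{2m}\log\kappa\le2\kappa\eta^2$. Average (10) and apply Cauchy–Schwarz. ∎

**Finitely many refits.** Replace the expectation in (2) by an average over $J_1$ independent pairs. For each pair, replace each subset average by an average over $J_2$ independent subsets. The first change adds at most $\tau^2/J_1$ to the mean squared error of a column. By (6), a single subset has $\mathbb E\|\delta\hat F^S\|^2\lesssim m\varepsilon+a_{n-t}$. So the second change adds $O((m\varepsilon+a_{n-t})/J_2)$ to the squared error in Lemma 1.

In the setting of Theorem 1, the same bound holds with $a_{n-t}=O(\kappa^2)$, by (11) below. Thus both proofs go through with $J_1=\lceil1/\varepsilon\rceil$ and $J_2=m+J_1$. This uses $\tilde O(m^2/\varepsilon+m/\varepsilon^2)$ refits.

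## Appendix D. Metacorrelations and Transductive Active Learning

We first record the size of GP covariances. In the notation of Appendix B, $\Sigma_{ij}=\Sigma_{jj}b_i$. For $i\ne j$, exchangeability gives
$$\mathbb Eb_i^2=\frac1{n+1}\mathbb E\sum_{l\in D+j}(u_i^\top u_l)^2\le\frac{\mathbb E\|u_i\|^2}{n+1}=\frac{V_{n+1}-1}{n+1}.$$
Also $V_n-V_{n+1}=\mathbb E[\Sigma_{12}^2/\Sigma_{22}]$. Hence, at every sample size,
$$V_n-V_{n+1}\le\mathbb E\Sigma_{12}^2\le\frac{\kappa^2\gamma}{n+1},\qquad V_n-V_{n+1}\le\frac{\kappa\gamma}{n+1}.\tag{11}$$

Let $\rho$ and $\hat\rho$ be the correlation matrices of $\Sigma$ and $\hat\Sigma$. Let $\bar\rho$ be the mean off-diagonal entry of $\rho$, and put $s^2=\frac1n\sum_{i\ne j}(\rho_{ij}-\bar\rho)^2$. Write $\mathrm{mc}$ for metacorrelation, set to zero if either argument is constant off the diagonal.

**Corollary 1.** *Under the assumptions of Theorem 1, with constants depending only on $\kappa$,*
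$$\mathbb E\big[s^2(1-\mathrm{mc}(\hat\rho,\rho))\big]\lesssim\varepsilon L^6,\qquad\mathbb E\Big[s^2\sup_{\rho'}\big(\mathrm{mc}(\rho',\hat\rho)-\mathrm{mc}(\rho',\rho)\big)^2\Big]\lesssim\varepsilon L^6.$$

**Remark 5.** We have $\mathbb E\rho_{12}^2\ge(V_n-V_{n+1})/\kappa$ and $|\bar\rho|\le\|\Sigma\|_{\mathrm{op}}/(n-1)$. Lemma 4 gives $\mathbb E\|\Sigma\|_{\mathrm{op}}^2\lesssim\log^2n$. Therefore
$$\mathbb Es^2\ge\frac{(n-1)(V_n-V_{n+1})}\kappa-O\Big(\frac{\log^2n}n\Big).$$
This is of order $\gamma$ for the learning curves of Section 3.3, whenever $\gamma\gg(\log^2n)/n$.

*Proof.* Let $\Delta=\hat\Sigma-\Sigma$ and $d_j=\min(1,|\Delta_{jj}|)$. Both matrices have diagonal entries at least one, so
$$|\hat\rho_{ij}-\rho_{ij}|\le|\Delta_{ij}|+|\Sigma_{ij}|(d_i+d_j).$$
It follows that $\|\hat\rho-\rho\|_F^2\le2\|\Delta\|_F^2+8\sum_j\|\Sigma e_j\|^2d_j^2$. For each column, $\|\Sigma e_j\|\le\kappa\|b\|$. Split according to whether $\|b\|^2\le8\kappa L$, and apply Lemma 5:
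$$\mathbb E\big[\|\Sigma e_j\|^2d_j^2\big]\lesssim L\,\mathbb E\Delta_{jj}^2+\varepsilon.$$
Theorem 1 now gives $\mathbb E\|\hat\rho-\rho\|_F^2\lesssim n\varepsilon L^6$.

Let $v,\hat v$ be the centered vectors of off-diagonal entries of $\rho,\hat\rho$. Then $\|v\|^2=ns^2$ and $\|v-\hat v\|\le\|\rho-\hat\rho\|_F$. When $s>0$, both quantities multiplying $s^2$ in the corollary are at most
$$\Big\|\frac v{\|v\|}-\frac{\hat v}{\|\hat v\|}\Big\|^2\le\frac{4\|v-\hat v\|^2}{ns^2},$$
with the convention $0/0=0$. ∎

**Corollary 2.** *Let $\mathrm{gap}=\max_{U\cap Q=\emptyset}|\mathrm{Gain}_{\hat\Sigma}(U,Q)-\mathrm{Gain}_\Sigma(U,Q)|$. Under the assumptions of Theorem 1,*
$$\mathbb E\,\mathrm{gap}\le C_\kappa\big(\sqrt{\gamma\varepsilon L^5}+\varepsilon L^5\big).$$
*Under those of Theorem 2, the average of $\mathbb E\,\mathrm{gap}$ over $m<n\le2m$ is $O(\kappa R^2\varepsilon^{1/8})$.*

*Proof.* Let $A,A'$ be $\Sigma,\hat\Sigma$ in either order, and let $\Delta=\hat\Sigma-\Sigma$. We have
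$$m\,\mathrm{Gain}_A=\max_\Theta\big\{2\,\mathrm{tr}(\Theta A_{QU})-\mathrm{tr}(\Theta A_{QQ}\Theta^\top)\big\},\tag{12}$$
with maximizer $\Theta=A_{UQ}A_{QQ}^{-1}$. Put $\Xi=A_{UQ}A_{QQ}^{-1}A_{QU}$. Since $A\succeq I$, its Schur complements are at least $I$. Thus
$$\Theta\Theta^\top\preceq\Xi\preceq(A-I)_{UU},\qquad\|\Theta\|_F\le\|A-I\|_F.$$
Using this $\Theta$ in (12) for $A'$ gives
$$m(\mathrm{Gain}_A-\mathrm{Gain}_{A'})\le3\|A-I\|_F\|\Delta\|_F\le3\big(\|\Sigma-I\|_F+\|\Delta\|_F\big)\|\Delta\|_F.$$
For a GP, (11) and $\mathbb E(\Sigma_{jj}-1)^2\le\kappa\gamma$ give $\mathbb E\|\Sigma-I\|_F^2\le2\kappa^2n\gamma$. The first claim follows from Theorem 1.

For the second claim, fix $\lambda\ge1$, and let $\Pi$ project onto the eigenspaces of $\Xi$ with eigenvalue at most $\lambda$. The matrix $\Pi\Theta$ has operator norm at most $\sqrt\lambda$, and its value in (12) for $A$ is $\mathrm{tr}(\Pi\Xi)$. By eigenvalue monotonicity and interlacing,
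$$\mathrm{tr}((I-\Pi)\Xi)\le2\,\mathrm{tr}(A-\tfrac\lambda2I)_+.$$
Therefore
$$m(\mathrm{Gain}_A-\mathrm{Gain}_{A'})\le2\,\mathrm{tr}(A-\tfrac\lambda2I)_++3\lambda\|\Delta\|_*.$$
Recall from (9) that $\Sigma\preceq Z=Z'+Z''$. Every orthogonal projector $P$ of rank $k$ satisfies
$$\mathrm{tr}(PA)\le\sqrt k\,\|Z'\|_F+\|Z''\|_*+\|\Delta\|_*.$$
Subtracting $k\lambda/2$ and maximizing over $P$ gives
$$\mathrm{tr}(A-\tfrac\lambda2I)_+\le\frac{\|Z'\|_F^2}{2\lambda}+\|Z''\|_*+\|\Delta\|_*.$$
These bounds do not depend on $U$ or $Q$. Take $\lambda=\varepsilon^{-1/8}$, and apply (9), Theorem 2 and the bound $4\kappa$ on the average of $a$. ∎

## Appendix E. Lower Bounds

**Theorem 3.** *There is a universal $c>0$ such that the following hold for $m\ge2$ and $0<\varepsilon\le1/4$.*

*(a) There are an input distribution, a finite family of GP priors with $K(x,x)=1$, and one model satisfying $\varepsilon_k\le\varepsilon$ for every $k$ under every prior in the family. For each $m\le n\le2m$, every estimator based on this model, $D$ and the fresh inputs satisfies, on average over the family,*
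$$\mathbb E(\hat\Sigma_{12}-\Sigma_{12})^2\ge\frac{c\,\varepsilon}n,\qquad\frac1m\mathbb E\|\hat\Sigma-\Sigma\|_*\ge c\sqrt\varepsilon.$$

*(b) For every centered GP with $K(x,x)\le1$, there is a model with $\varepsilon_k\le\varepsilon$ for every $k$ for which the direct substitution of Section 3.1 estimates $\Sigma_{12}$ with mean squared error at least $c\varepsilon$, for every $n$.*

*Proof.* (a) Let inputs be uniform on $\{1,\dots,m\}\times\{0,1\}$, and call $\{l\}\times\{0,1\}$ a cell. Put $\alpha=\sqrt{\varepsilon/5}$. For $\omega\in\{\pm1\}^m$, let the cells be independent, and let the two function values in cell $l$ be standard Gaussians with correlation $\alpha\omega_l$. The model is the exact Bayes predictor for the prior with all correlations zero.

Both the true prediction and the model's prediction depend only on the labels in the test point's cell. By the chain rule and data processing, their expected KL divergence is at most the divergence between the two priors on that cell. This is $-\frac12\log(1-\alpha^2)\le\alpha^2$. Both predictions are Gaussian with variance at most two, so $(\hat\mu-\mu)^2\le4\,\mathrm{KL}(p\|\hat p)$. Hence $\varepsilon_k\le5\alpha^2=\varepsilon$.

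Draw $\omega$ uniformly. A given cell $l$ contains no training point with probability $(1-1/m)^n\ge1/16$. On this event, the posterior covariance of its two inputs is $\alpha\omega_l$, while $\omega_l$ remains uniform given everything available to the estimator. Any estimate of this entry has conditional mean absolute error at least $\alpha$ and conditional mean squared error at least $\alpha^2$.

The inputs $x_1,x_2$ form a cell with probability $1/(2m)$. Thus $\mathbb E(\hat\Sigma_{12}-\Sigma_{12})^2\ge\alpha^2/(32m)$.

For the nuclear norm, each input of a given cell occurs exactly once among the fresh inputs with joint probability $\frac14(1-1/m)^{m-1}\ge1/(4e)$. Select one off-diagonal entry from each such cell that has no training point. The selected entries lie in distinct rows and columns, so their absolute errors sum to at most $\|\hat\Sigma-\Sigma\|_*$. The expectation of this sum is at least $m\alpha/(64e)$.

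(b) Put $\alpha=\sqrt{\varepsilon/2}$. Let the model shift the exact predictive mean and density by $\alpha\prod_{(x,y)\in D}\mathrm{sign}(y)$. Then $\varepsilon_k\le\frac32\alpha^2\le\varepsilon$.

The imagined label has law $\mathcal N(\nu,\sigma^2)$, where $\nu=\hat\mu(x_2|D)$ and $\sigma^2=\Sigma_{22}\in[1,2]$. Let $\varphi$ be the standard Gaussian density. Direct substitution gives
$$\Sigma_{12}\pm\alpha\,\mathrm{Cov}(y,\mathrm{sign}\,y)=\Sigma_{12}\pm2\alpha\sigma\,\varphi(\nu/\sigma).$$
Since $\mathbb E\mu(x_2|D)^2\le1$, we have $|\nu|\le3$ with probability at least $3/4$. On that event the error is at least $2\alpha\varphi(3)$. ∎
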